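# P-completeness of fixed point problems arising from singular stochastic control in dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the cost of solving approximately the fixed point problem

$$v=\max\big(Lv,\ \max_\zeta B^\zeta v\big), \tag{1}$$

with $L$ contractive and $B^\zeta$ nonexpansive, which finite differences of step $h$ associate to the singular control problem

$$\max(\Delta v-v+f,\ -\partial_2v-1,\ -\partial_3v-1)=0\ \text{ in }(0,1)^3,\qquad v=g\ \text{ on the boundary}. \tag{2}$$

For every $m\ge2$ and $\alpha\in(0,1]$, computing the solution of (1) at one point within $h^\alpha$ is P-complete for data bounded in $C^m$. Hence, unless NC = P, no method reaches this accuracy for all such data with polylogarithmically many policy improvements and linear solves. We also construct one pair of $C^\infty$ data, computable in polynomial time, whose value function is EXP-hard and therefore not computable in polynomial time. For this single problem, the same methods fail as $h\to0$ unless EXP = PSPACE. Both results also hold for the constraint $\max_i|\partial_iv|\le1$, and the first holds for impulse control with a fixed cost at most $h^\alpha$.

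**Key words** Policy iteration – Singular control – Impulse control – Quasi-variational inequalities – Nonexpansive operators – Mesh independence – P-completeness

## 1 Introduction

Markov chain approximations of singular and impulse control problems [12] lead to equations of the form (1). Chancelier, Messaoud and Sulem [4] gave conditions under which policy iteration solves them; see also [1]. Each iteration costs one linear system, so the practical question is how many iterations are needed as $h\to0$. For obstacle problems the plain algorithm frees grid points layer by layer, and its iteration count is seen to grow like $1/h$ [14]. Initialization from a coarser grid [14] and penalization [15] are observed to keep the count bounded. One may therefore hope that some variant solves smooth singular control problems to discretization accuracy with a bounded, or polylogarithmic, number of linear systems.

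We show that this hope contradicts standard conjectures of complexity theory, already for a Brownian motion in a cube which is pushed along two coordinate directions at unit cost. The reason is that this problem simulates every finite horizon decision problem, with smooth data and at polynomial resolution.

The closest earlier result is the P-completeness of Markov decision processes, due to Papadimitriou and Tsitsiklis [13]. It concerns arbitrary transition graphs and exact values, and its reduction relies on differences which can be exponentially small, far below any discretization error. Here the dynamics are fixed and an arbitrarily small order of accuracy is allowed. The lower bounds of [5] count evaluations of unknown data and do not limit the number of linear solves. For explicit data, Poisson's equation has the complexity of #P [10], and Lipschitz differential equations that of PSPACE [9]. Unlike EXP-hardness, these results yield no unconditional superpolynomial bound. Our one deep external ingredient is a theorem of Goldwasser, Kalai and Rothblum [8] on interactive proofs.

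Section 2 introduces the decision problems to be simulated. Section 3 constructs the data and proves the simulation theorem, for the control problem and its discretizations at once. Section 4 draws the consequences for numerical methods.

## 2 A fixed point problem on a layered graph

### 2.1 Formulation of the problem

Throughout, $N$ is a power of two larger than a sufficiently large absolute constant $N_0$.

A *decision problem of size $N$* has nodes $a=(t,s)$, where $t\in\{0,\dots,N\}$ is the layer and $s\in\{1,\dots,N\}$. The nodes of layer $N$ are *terminal* and carry a loss $\ell(a)\in\{0,1\}$. Every other node is a *choice* node or a *chance* node, and has two successors $a^0,a^1$, possibly equal, in the next layer. The loss is extended by

$$\ell(a)=\begin{cases}\min(\ell(a^0),\ell(a^1))&\text{at a choice node},\\ \tfrac12(\ell(a^0)+\ell(a^1))&\text{at a chance node}.\end{cases} \tag{3}$$

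The *value* $\ell^\star$ is the loss of the root $(0,1)$.

### 2.2 An example related to interactive proofs

We use the following result of [8]: *every language in P has a public-coin interactive proof whose verifier works in logarithmic space and polynomial time.*

Such a verifier is a Turing machine which, at each step, moves deterministically, tosses a fair coin, or receives one bit from a prover who sees all past tosses. For a word in the language, some prover makes it accept with probability at least $2/3$. For any other word, no prover achieves more than $1/3$. Reading such a verifier as a game on its configurations is classical [6], and gives the next lemma.

**Lemma 1** *Let $\mathcal L$ be a set of binary words. In each of the following cases one can associate to every word $\nu$ of length $n$ a decision problem with $\ell^\star\le1/3$ if $\nu\in\mathcal L$, and $\ell^\star\ge2/3$ otherwise.*

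- *(i) If $\mathcal L\in\mathrm P$, the problem has size $n^{O(1)}$ and is computable in logarithmic space.*
- *(ii) If $\mathcal L$ is decidable in time $2^{O(n)}$, the size can be taken equal to $2^{A(n+1)}$ for any large enough integer constant $A$. The type, successors or terminal loss of a given node are computable in time $n^{O(1)}$.*

*Proof :* (i) Let $s$ encode the configuration of the verifier and let $t$ count its steps. Coin tosses are chance nodes and the other steps are choice nodes. Halting configurations and unused codes are repeated until layer $N$, where the loss is $0$ exactly for accepting configurations. Since the prover knows the current configuration, (3) computes the least probability of rejection.

(ii) Pad the words to length $2^{O(n)}$, so that the language belongs to P, and apply (i). A configuration has $O(n)$ bits, and one step of the verifier on the padded word can be computed from $\nu$ in time $n^{O(1)}$. □

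### 2.3 Two ordered families of sequences

Fix a decision problem and set

$$\Lambda=N^4,\qquad \theta=(4N+1)/\Lambda,\qquad H_t=4(N-t)+2,\qquad K=4N+4 .$$

For $\xi\in\mathbb R$, let $\pi_t(\xi)\in[0,\Lambda)$ be the residue of $\xi-t\Lambda/2$ modulo $\Lambda$. Each node $a=(t,s)$, terminal or not, has two *gates*

$$\Gamma(a,0)=\{\xi:\pi_t(\xi)=4s\},\qquad \Gamma(a,1)=\{\xi:\pi_t(\xi)=\Lambda-4s\}.$$

We say that an integer $j$ *opens* $(a,i)$ if its distance to $\Gamma(a,i)$ is at most $1$. An integer opens at most one pair in a given layer. If it opens a pair in layer $t$, then

$$|\pi_{t\pm1}(j)/\Lambda-1/2|\le\theta, \tag{4}$$

so it opens none in layers $t\pm1$. For $a$ in layer $t$ and $j\in\mathbb Z$ we can thus define

$$\psi_a(j)=\begin{cases}H_t-2&\text{if } t<N\text{ and $j$ opens some }(a,i),\\ \ell(a)&\text{if } t=N\text{ and $j$ opens some }(a,i),\\ H_t+2&\text{if $j$ opens some $(b,i)$ with } b^i=a,\\ H_t&\text{otherwise.}\end{cases}$$

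This definition does not involve the losses of nonterminal nodes. The second family does involve them, and will only serve in proofs:

$$\varphi_a(j)=-2(N-t)\theta+\begin{cases}\big(1-\frac{\pi_t(j)}\Lambda\big)\ell(a^0)+\frac{\pi_t(j)}\Lambda\,\ell(a^1)&\text{at a chance node},\\ \ell(a)&\text{at any other node.}\end{cases}$$

Note that $|\varphi_a(j)|\le1$.

**Lemma 2** *Both $c=\psi$ and $c=\psi-\varphi$ take values in $[0,K]$, and satisfy $c_a(j)\ge c_b(j)$ whenever $a$ lies in an earlier layer than $b$. If $a$ is not terminal and $j$ opens $(a,i)$, then $\psi_a(j)=\psi_{a^i}(j)$.*

*Proof :* The last assertion is the identity $H_t-2=H_{t+1}+2$. For the ordering it suffices to take $a$ in layer $t$ and $b$ in layer $t+1$.

Suppose that $j$ opens a pair $(a,i)$ with $a^i=b$. The position of the gates and (4) give

$$\varphi_a(j)\le\ell(b)+\theta-2(N-t)\theta=\ell(b)-\theta-2(N-t-1)\theta\le\varphi_b(j).$$

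Since $\psi_a(j)=\psi_b(j)$, both inequalities follow.

Otherwise $\psi_a(j)\ge H_t$ or $\psi_b(j)\le H_{t+1}$, because $j$ opens at most one pair in layer $t$. Then $\psi_a(j)-\psi_b(j)\ge2\ge\varphi_a(j)-\varphi_b(j)$.

Finally, both families are nonnegative in layer $N$ and at most $H_0+1$ in layer $0$. □

## 3 A fixed point problem with nonexpansive operators on a cube

### 3.1 Formulation of the problem

Let $S=(0,1)^3$, let $f,g$ be continuous on $\overline S$, and let $k\ge0$ be a fixed cost. The set $\mathcal Z$ of impulses is either the quadrant $\{\zeta:\zeta_1=0,\ \zeta_2\le0,\ \zeta_3\le0\}$ or $\mathbb R^3$. All statements hold for both choices. We write $\|u\|_m$ for the largest supremum norm on $\overline S$ of a derivative of $u$ of order at most $m$.

Between interventions, the state $Y$ is a Brownian motion with generator $\Delta$. At stopping times $\tau_j$ the controller adds impulses $\zeta_j\in\mathcal Z$ which keep it in $\overline S$. The process ends at the first time $\tau$ when it lies on $\partial S$. The value function is

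$$\Phi_0(x)=\sup\ \mathbb E_x\Big[\int_0^\tau e^{-t}f(Y_t)\,dt+e^{-\tau}g(Y_\tau)-\sum_je^{-\tau_j}(k+|\zeta_j|_1)\Big]. \tag{5}$$

For $k>0$ this is an impulse control problem. For $k=0$ it is the singular control problem associated to (2), or to the constraint $\max_i|\partial_iv|\le1$ if $\mathcal Z=\mathbb R^3$. In that case one may also admit all controls of bounded variation with increments in $\mathcal Z$, without changing the proofs.

Let $h<1$ be a negative power of two. The discrete problem is (1) on $S\cap h\mathbb Z^3$, with $v=g$ at the boundary grid points and

$$Lv(x)=\frac{h^2f(x)+\sum_{i}\big(v(x+he_i)+v(x-he_i)\big)}{6+h^2},\qquad B^\zeta v(x)=v(x+\zeta)-k-|\zeta|_1 .$$

Here $\zeta$ runs over the nonzero vectors of $\mathcal Z\cap h\mathbb Z^3$ with $x+\zeta\in\overline S$. For the quadrant, every impulse lowers the state in the lexicographic order, as in [4, Section 3.2]. When $k=0$ one may keep only the impulses of length $h$, since those used in the proof of Theorem 1 split into such steps.

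The discrete problem has a unique solution $\Phi_h$, which is its least supersolution. Indeed, large constants are supersolutions, all supersolutions lie above the solution of the linear problem, and their infimum solves (1). Suppose now that a solution $v$ exceeds a supersolution $w$ somewhere. Among the maximizers of $v-w$, choose $x$ with $v(x)$ largest. The equality $v(x)=Lv(x)$ contradicts the contraction property. The equality $v(x)=B^\zeta v(x)$ makes $x+\zeta$ a maximizer with a larger value of $v$, which is also impossible.

*A probabilistic interpretation.* Let $\Delta_h$ be the seven-point Laplacian, so that $v\ge Lv$ means $v-\Delta_hv\ge f$. For $h>0$ we let $Y$ move between interventions as the random walk with generator $\Delta_h$. By Dynkin's formula, $\Phi_h$ dominates the payoff (5) of any strategy with a bounded number of impulses. For $h>0$ as for $h=0$, the uncontrolled coordinates are martingales of variance $2t$.

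**Lemma 3** *Let $h\ge0$, and let $u\in C^4(\overline S)$ be equal to $g$ on $\partial S$, with fourth derivatives bounded by $1$.*

- *(i) If $|\partial_iu|\le1$ for all $i$ and $u-\Delta u\ge f$, then $\Phi_h\le u+h^2$.*
- *(ii) For any strategy with a bounded number of impulses, the $j$-th of which is applied at the state $X_j$,*

$$u(x)-\Phi_h(x)\le h^2+\mathbb E_x\Big[\int_0^\tau e^{-t}(u-\Delta u-f)(Y_t)\,dt+\sum_je^{-\tau_j}\big(u(X_j)-u(X_j+\zeta_j)+k+|\zeta_j|_1\big)\Big].$$

*Proof :* Taylor's formula gives $|\Delta_hu-\Delta u|\le h^2$. In (i), a displacement $\zeta$ increases $u$ by at most $|\zeta|_1$. So $u+h^2$ is a supersolution when $h>0$, and Itô's formula for $e^{-t}u(Y_t)$ bounds every payoff by $u(x)$ when $h=0$. For (ii), apply Dynkin's formula to $e^{-t}u(Y_t)$ between interventions, and bound the payoff of the strategy by $\Phi_h(x)$. □

### 3.2 Construction of the data

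The coordinates $(x_2,x_3)$ will store the current node, and $x_1$ will supply the coin tosses. A large running cost cannot force the controller to follow the edges of the graph, because he can jump over any region. We therefore derive $f$ from a function $U$ whose decrease along a jump acts as a toll in Lemma 3(ii). The toll along an edge vanishes when $x_1$ is at the corresponding gate.

Fix a decision problem of size $N$ and a *centre* $y\in N^{-8}\mathbb Z$ such that $I=(y-1/N,\,y+1/N)\subset(0,1)$. Put $\xi=N^8(x_1-y)$ and $G=2N^2$. The node $a=(t,s)$ is placed at

$$\mu(a)=(\mu_2(a),\mu_3(a))=\big((N-t)N+s,\ (N-t)N+N+1-s\big)\in\{1,\dots,G-1\}^2 .$$

In the componentwise order, $\mu(b)\le\mu(a)$ if and only if $b=a$ or $b$ lies in a later layer than $a$. The *cell* of $a$ is the set where $|Gx_i-\mu_i(a)|\le1/4$ for $i=2,3$. Its *core* is defined in the same way with $1/16$. The starting point is

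$$x^\star=\big(y+N^{-8}\Lambda/2,\ \mu(0,1)/G\big).$$

Let $\rho$ be the probability density proportional to $\exp(-1/(1-16s^2))$ on $|s|<1/4$, and set

$$\gamma=\rho*\mathbf 1_{[-1/2,1/2]},\qquad\beta=\gamma*\mathbf 1_{[-1/2,1/2]} .$$

Then $\gamma=1$ on $[-\frac14,\frac14]$, $\gamma=0$ outside $(-\frac34,\frac34)$, and $\beta=0$ outside $(-\frac54,\frac54)$. The integer translates of either function sum to $1$. The function $\sum_jc_j\gamma(\cdot-j)$ is a mollified step function, so it is nondecreasing when $(c_j)$ is. The function $\sum_jc_j\beta(\cdot-j)$ is a mollified linear interpolant, so it reproduces affine sequences.

For either family $c$ of Lemma 2 and $\mu\in\{0,\dots,G\}^2$, put

$$\widehat c(j,\mu)=\begin{cases}K&\text{if }\mu_2=G\text{ or }\mu_3=G,\\ \max\big(\{0\}\cup\{c_a(j):\mu(a)\le\mu\}\big)&\text{otherwise,}\end{cases}$$

and

$$[c](x)=\sum_{|j|\le N^6}\ \sum_\mu\widehat c(j,\mu)\,\beta(\xi-j)\,\gamma(Gx_2-\mu_2)\,\gamma(Gx_3-\mu_3).$$

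Lemma 2 gives $\widehat c(j,\mu(a))=c_a(j)$, and therefore

$$[c](x)=\sum_{|j|\le N^6}c_a(j)\,\beta(\xi-j)\quad\text{on the cell of }a. \tag{6}$$

Call $j$ *safe* for $a=(t,s)$ if $|j|\le N^6-2$ and, when $a$ is a chance node, $3\le\pi_t(j)\le\Lambda-3$. Set

$$\omega_a(x)=\sum_{j\text{ safe for }a}\beta(\xi-j)\prod_{i=2,3}\gamma\big(4(Gx_i-\mu_i(a))\big).$$

These functions take values in $[0,1]$ and are supported in the interiors of disjoint cells. Finally, define

$$U=[\psi],\qquad V=[\psi-\varphi],\qquad W=\gamma\big(N(x_1-y)\big)\Big(1+N^{18}\Big(1-\sum_a\omega_a\Big)\Big).$$

**Lemma 4** *The functions $U,V,W$ are smooth, nonnegative, and vanish for $x_1\notin I$. Moreover:*

- *(i) $U,V\le K$, and $\|U\|_{m+2}+\|V\|_{m+2}+\|W\|_m\le C_mN^{8m+18}$, where $C_m$ depends only on $m$.*
- *(ii) $U$ and $V$ are nondecreasing in $x_2$ and $x_3$, and $U=V$ on $\partial S$.*
- *(iii) $(1-\Delta)(U-V)\le W$, and $(U-V)(x^\star)=\ell^\star-2N\theta$.*
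- *(iv) $W=1$ at the points of the core of $a=(t,s)$ where $|\xi|\le N^6-4$ and, when $a$ is a chance node, $4\le\pi_t(\xi)\le\Lambda-4$.*

*Proof :* The supports are read from the definitions.

(i) At each point a bounded number of terms are nonzero, and each differentiation costs a factor $O(N^8)$.

(ii) The array $\widehat c$ is nondecreasing in $\mu$. On the boundary of $\{0,\dots,G\}^2$ it does not depend on $c$. Only these boundary entries contribute on the faces $x_2,x_3\in\{0,1\}$, and both functions vanish on the two remaining faces.

(iii) Suppose that $\omega_a(x)>0$. Then $x$ is interior to the cell of $a$, and $|\xi-j|<5/4$ for some safe $j$. Near $x$, only the indices $j-2,\dots,j+2$ contribute to (6), and $\varphi_a$ is affine on them. Hence $U-V$ is affine near $x$, and

$$(1-\Delta)(U-V)=U-V\le1\le W .$$

Suppose next that all $\omega_a(x)$ vanish. If $|x_1-y|\le1/(4N)$, then $W=1+N^{18}$, whereas $|(1-\Delta)(U-V)|=O(KN^{16})=O(N^{17})$. Otherwise $U$ and $V$ vanish near $x$. The value at $x^\star$ is $\varphi_{(0,1)}(\Lambda/2)=\ell^\star-2N\theta$.

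(iv) At such a point every $j$ with $|\xi-j|<5/4$ is safe, so $\omega_a=1$. □

### 3.3 A simulation theorem

Consider a finite or countable family of decision problems, with sizes $N_\nu$, values $\ell_\nu^\star$, centres $y_\nu$ and weights $\eta_\nu>0$. The objects of Section 3.2 receive the index $\nu$. We assume:

**H$_1$** The intervals $I_\nu$ are pairwise disjoint.

**H$_2$** $\sum_\nu\eta_\nu N_\nu^{35}\le1$.

With $g_0(x)=-x_2-x_3$, define

$$g=g_0+\sum_\nu\eta_\nu U_\nu,\qquad f=g-\Delta g-\sum_\nu\eta_\nu W_\nu . \tag{7}$$

These data depend on the graphs and on the terminal losses, but not on the solutions of (3).

**Theorem 1** *Under **H$_1$** and **H$_2$**, for every $\nu$, and for $h=0$ or any power of two $h\le N_\nu^{-8}$,*

$$\big|\,g(x^\star_\nu)-\Phi_h(x^\star_\nu)-\eta_\nu\ell^\star_\nu\,\big|\le\frac{\eta_\nu}{N_\nu}+(N_\nu+1)k+h^2 . \tag{8}$$

*Proof :* Fix $\nu$ and drop it from the notation.

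*No strategy does much better than the decision problem.* Let $u=g-\eta(U-V)$. By Lemma 4(i) with $m=2$ and **H$_2$**, the norms $\|u-g_0\|_4$ and $\|g-g_0\|_4$ are at most $1$. By Lemma 4(ii), $u-g_0$ is nondecreasing in $x_2$ and $x_3$. Thus $|\partial_iu|\le1$ for all $i$. Also $u=g$ on $\partial S$, and

$$u-\Delta u-f\ge\eta W-\eta(1-\Delta)(U-V)\ge0 .$$

Lemma 3(i) gives $g(x^\star)-\Phi_h(x^\star)\ge\eta(\ell^\star-2N\theta)-h^2$, and $2N\theta\le1/N$.

*One strategy does almost as well.* The strategy has one stage per layer, starts at the root, and never acts on $x_1$. The stage of node $a$ begins with $(x_2,x_3)=\mu(a)/G$ and proceeds as follows.

- At a choice node, select $i$ with $\ell(a^i)=\ell(a)$. Wait until $\xi$ reaches $\Gamma(a,i)$, then move $(x_2,x_3)$ to $\mu(a^i)/G$.
- At a chance node, wait until $\xi$ first reaches one of the two gates, say $\Gamma(a,i)$. Then move $(x_2,x_3)$ to $\mu(a^i)/G$.
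- At a terminal node, wait until $\xi$ reaches $\Gamma(a,0)$, then push $x_3$ to $0$.

If the state reaches the boundary of the core of $a$ first, we say that the stage *fails*, and we push $x_3$ to $0$ at once. There are at most $N+1$ impulses, and all lie in the quadrant. For $h>0$, the gates and the boundaries of the cores lie on grid planes, so the walk cannot jump over them.

We apply Lemma 3(ii) with $u=g$. During a stage, $\xi$ stays in an interval of length at most $\Lambda$. Hence $|\xi|\le(N+2)\Lambda\le N^6-4$ throughout, and by **H$_1$** the other problems of the family play no role. At a chance node $(t,s)$, the residue $\pi_t(\xi)$ starts within $4N$ of $\Lambda/2$ and stays in $[4s,\Lambda-4s]$. Lemma 4(iv) thus gives $g-\Delta g-f=\eta$ along the path. The mean duration of a stage is at most $(\Lambda N^{-8})^2/8$, so

$$\mathbb E\,\tau\le N^{-7}.$$

The mean squared displacement of $(x_2,x_3)$ during a stage is four times its mean duration. By Markov's inequality, the probability that some stage fails is at most

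$$4N^{-7}(16G)^2=O(N^{-3}).$$

For an impulse $\zeta$ in the quadrant,

$$g(X)-g(X+\zeta)+|\zeta|_1=\eta\big(U(X)-U(X+\zeta)\big).$$

When $\xi\in\Gamma(a,i)$, the three indices which contribute to (6) all open $(a,i)$. By Lemma 2 this toll is zero for every move between nodes. The last impulse lands where $U=0$. Its toll is $\eta\ell(a)$ at a terminal node $a$, and at most $\eta K$ after a failure.

Ignoring failures, the sequence of nodes is determined by the path of the first coordinate. At a chance node, each gate is reached first with a probability within $4N/(\Lambda-8N)$ of $1/2$. By (3), the mean loss of the terminal node is at most $\ell^\star+4N^2/(\Lambda-8N)$.

All these terms are nonnegative, so the discount factors can be bounded by $1$. We obtain

$$g(x^\star)-\Phi_h(x^\star)\le h^2+(N+1)k+\eta\big(\ell^\star+O(N^{-2})\big),$$

with an absolute constant. This proves (8) for $N\ge N_0$. □

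## 4 Application to the numerical analysis of variational and quasi-variational inequalities associated to singular and impulse control

Recall that NC is the class of problems solved by logspace-uniform Boolean circuits of polynomial size and polylogarithmic depth. The classes PSPACE and EXP correspond to polynomial memory and to time $2^{n^{O(1)}}$. It is conjectured that NC ≠ P and PSPACE ≠ EXP, and it is known that P ≠ EXP.

Fix an integer $m\ge2$ and $\alpha\in(0,1]$. An instance of the *approximation problem* consists of a step $h$, a grid point $x$, a rational cost $k\in[0,h^\alpha]$, and tables of $f$ and $g$ on the grid with error at most $h^2$. The data are promised to satisfy $\|f\|_m,\|g\|_m\le3$. The task is to compute $\Phi_h(x)$ within $h^\alpha$.

**Theorem 2** *The approximation problem is P-complete: it is solvable in polynomial time, and membership in any language of P reduces in logarithmic space to comparing its answer with a threshold. The reduction is valid for every choice of $k\in[0,h^\alpha]$, and also when $\Phi_0(x)$ is asked for instead of $\Phi_h(x)$.*

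*Proof :* The least supersolution for the tabulated data is computed by linear programming. By comparison, it is within $h^2$ of $\Phi_h$.

For the reduction, take the decision problem of Lemma 1(i), with $N$ large in terms of $m$. Use (7) with this one problem and

$$y=1/2,\qquad\eta=N^{-8m-20},\qquad h=N^{-q},$$

where $q$ is a fixed integer such that $q\alpha\ge8m+22$. Then **H$_2$** holds, and $\|f\|_m,\|g\|_m\le3$ by Lemma 4(i).

Let $z$ be within $h^\alpha$ of $\Phi_h(x^\star)$ or of $\Phi_0(x^\star)$, and let $\tilde g$ be the tabulated value of $g(x^\star)$. Since $h^\alpha\le\eta N^{-2}$, Theorem 1 gives

$$|\tilde g-z-\eta\ell^\star|\le6\eta/N<\eta/6 .$$

Hence the word belongs to the language if and only if $z>\tilde g-\eta/2$.

The tables have polynomial size. Each entry involves a bounded number of values of $\widehat\psi$ and of node types, which are found by running through the nodes. It also involves values of $\beta$, $\gamma$ and their second derivatives to $O(\log N)$ digits, which are obtained from $\rho$ directly or by Riemann sums. All this takes logarithmic space. □

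Mesh independence is usually understood for one fixed problem, so we now remove the dependence of the data on $h$. To *evaluate* a function to $p$ digits is to compute it within $2^{-p}$ at a given point whose coordinates have $p$ binary digits. A Lipschitz function is *computable in polynomial time* if this takes time $p^{O(1)}$ [11]. The device of packing all the instances of a problem into one function is borrowed from [9, 11].

**Theorem 3** *Let $k=0$ and $m\in\{2,3,\dots,\infty\}$. There exist $f,g\in C^m(\overline S)$, computable in polynomial time, with the following properties.*

- *(i) Evaluating $\Phi_0$ is EXP-hard. In particular, it cannot be done in polynomial time.*
- *(ii) If $m<\infty$, there is $c>0$ such that no deterministic algorithm evaluates $\Phi_0$ to $p$ digits in time $O(2^{cp})$.*
- *(iii) Suppose that an algorithm, given $h$ and a grid point $x$, computes $\Phi_h(x)$ or $\Phi_0(x)$ within $O(h^\alpha)$ for some $\alpha>0$, using $\log^{O(1)}(1/h)$ bits of memory. Then EXP = PSPACE.*

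*Proof :* Let $\mathcal L$ consist of the codes of triples $(M,w,T)$, with $T$ in binary, such that the Turing machine $M$ accepts $w$ within $T$ steps. This language is EXP-complete and decidable in time $2^{O(n)}$. By the time hierarchy theorem, there is $c_0>0$ such that it is not decidable in time $O(2^{c_0n})$.

To each word $\nu$ of length $n$ associate the problem of Lemma 1(ii), with $N_\nu=2^{A(n+1)}$ and $A$ large. Divide $(2^{-n-1},2^{-n})$ into $2^n$ equal intervals, indexed by the words of length $n$, and let $y_\nu$ be the midpoint of interval $\nu$. Set

$$\eta_\nu=N_\nu^{-8m-20}\quad\text{if }m<\infty,\qquad\qquad\eta_\nu=N_\nu^{-n-36}\quad\text{if }m=\infty .$$

Then **H$_1$** and **H$_2$** hold, and the series (7) converge in $C^m$ by Lemma 4(i).

We check that $f$ and $g$ are computable in polynomial time. A number $x_1$ with $p$ digits lies in at most one $I_\nu$. The word $\nu$ has length at most $p$ and is read from these digits. Only a bounded number of terms of $U_\nu$ and $W_\nu$ are then needed.

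To compute $\widehat\psi(j,\mu)$, find the earliest layer containing a node with $\mu(a)\le\mu$. By Lemma 2 the maximum is attained in that layer. Its nodes with $\mu(a)\le\mu$ form an interval in $s$. At most one node of the layer has $\psi_a(j)\neq H_t$, and it is identified from $j$ and one evaluation of a successor. This takes polynomial time.

The first two primitives of $\rho$, which give $\gamma$ and $\beta$, are also computable in polynomial time. Indeed, for a large constant $C$, we have $\rho=O(2^{-p})$ within $1/(Cp)$ of $\pm1/4$. Elsewhere in its support, $\rho$ is holomorphic and bounded by $2^{O(p)}$ on discs of radius $1/(2Cp)$. It therefore suffices to integrate Taylor polynomials of degree $O(p)$ on $O(p)$ intervals.

By (8), the values of $g$ and $\Phi_0$ at $x_\nu^\star$ to $p=\log_2(1/\eta_\nu)+5$ digits decide whether $\nu\in\mathcal L$. Here $p=O(n^2)$, and $p=O(n)$ if $m<\infty$. This proves (i) and (ii).

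For (iii), run the algorithm at $x^\star_\nu$ with $h=\eta_\nu^{\,q}$, where $q$ is a positive integer with $q\alpha\ge2$. Its error is $O(\eta_\nu^2)$. By (8), this decides $\mathcal L$ for all but finitely many words, with $n^{O(1)}$ bits of memory. □

We return to policy iteration. A *method with $R(h)$ rounds* is a logspace-uniform family of Boolean circuits, acting on the tables of the data, of size $h^{-O(1)}$ and depth $R(h)\log^{O(1)}(1/h)$.

A policy improvement consists of pointwise maxima and fits in one round. So does the exact solution of a rational linear system of size $h^{-O(1)}$ [3, 7]. The definition therefore covers the algorithm of [4], with or without initialization from coarser grids. It also covers penalty, Newton and interior point iterations, and multigrid V-cycles with Jacobi smoothing, carried out with at most $h^{-O(1)}$ digits.

**Corollary 1** *Let $\alpha\in(0,1]$, and consider a method with $\log^{O(1)}(1/h)$ rounds.*

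- *(i) Let $m\ge2$ be an integer, and let $k=k(h)\in[0,h^\alpha]$. If the method computes $\Phi_h$ or $\Phi_0$ on the grid within $O(h^\alpha)$, uniformly for $\|f\|_m,\|g\|_m\le3$, then NC = P.*
- *(ii) If it has this accuracy just for $k=0$ and the $C^\infty$ data of Theorem 3, then EXP = PSPACE.*

*Proof :* (i) Compose the method with the reduction of Theorem 2 for the exponent $\alpha/2$. Computations in logarithmic space belong to NC.

(ii) A uniform circuit of depth $\log^{O(1)}(1/h)$ can be evaluated with $\log^{O(1)}(1/h)$ bits of memory [2]. Its input bits are computed from $f$ and $g$ when needed, within the same bound. Theorem 3(iii) applies. □

*Remark 1* Consider an iteration whose steps take one round each and whose initial error is $h^{-O(1)}$. If it contracts the error by a factor independent of $h$, it reaches accuracy $h^\alpha$ in $O(\log(1/h))$ rounds. Unless EXP = PSPACE, no such iteration exists for the smooth problem of Theorem 3. This does not conflict with mesh independence at a fixed penalty parameter [15], since the penalization error does not then tend to zero with $h$.

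*Remark 2* These are worst-case results. The proof uses two directions of intervention, a third noisy coordinate, and a fixed cost which is zero or polynomially small. It does not cover dimension two, a single direction of intervention, concave data, or a fixed cost bounded away from zero.
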